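# Sharp Two-Sided Comparison Theorems for Preconditioned SOR Methods for $L$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Known comparison theorems show that a preconditioner $I+Q$ does not slow down a convergent SOR iteration. This paper determines how large the gain can be. For irreducible $L$-matrices $A=I-L-U$, with $0<\omega\le1$ and $0\le Q\le L+U$, the spectral radii of the two preconditioned iterations of Ndanusa and Adeboye are bounded explicitly from both sides. The bounds are then refined for their preconditioner $I+S$, when SOR converges and the order is $n\ge12$. For even $n\ge12$, this gives the exact set of possible spectral radii of the first iteration. Its rate of convergence is at most $1+n/(2\omega+n(1-\omega))$ times that of SOR, and this constant is best possible.

**Keywords** Spectral radius, Preconditioner, SOR method, Stein–Rosenberg theorem, $L$-matrix

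## 1. Introduction

Consider a linear system

$$Ax=b,\qquad A=I-L-U, \tag{1}$$

where $A=(a_{ij})$ is an irreducible $L$-matrix of order $n\ge2$, scaled to have unit diagonal. Thus $L\ge0$ is strictly lower triangular and $U\ge0$ is strictly upper triangular. The successive overrelaxation (SOR) method has the iteration matrix

$$G_{SOR}=(I-\omega L)^{-1}[(1-\omega)I+\omega U].$$

We write $\lambda=\rho(G_{SOR})$. The rate of convergence of an iteration matrix $G$ is $-\log\rho(G)$.

Milaszewicz [1] preconditioned (1) by eliminating a column of $A$, and Gunawardena, Jain and Snyder [2] used the superdiagonal. Ndanusa and Adeboye [3] combined the first column and the superdiagonal in a preconditioner $I+S$ and obtained two iteration matrices, $G_1$ and $G_2$. Their main theorems assume $0<\omega<1$ and a positive diagonal in $(I+S)A$. They state that $\rho(G_1)$ and $\rho(G_2)$ are less than, equal to, or greater than $\lambda$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$.

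General preconditioners $I+Q$ were studied by Wang and Song [4] and by Salkuyeh, Hasani and Beik [5]. The most comprehensive treatment known to us is that of Song [6]. It gives the weak form of the same trichotomy whenever $Q\ge0$ has zero diagonal and $(I+Q)A$ is an $L$-matrix, and the strict form under further conditions. These theorems give the sign of the change in the spectral radius, but not its size. For the Jacobi and Gauss–Seidel matrices without preconditioning, refinements of the Stein–Rosenberg theorem appear in [7].

The present paper makes the trichotomy quantitative for $0<\omega\le1$.

- Theorem 3.1 bounds $\rho(G_1)$ and $\rho(G_2)$ from both sides for every $0\le Q\le L+U$. It contains Theorems 3.2 and 3.3 of [3].
- Theorem 3.2, the main result, strengthens the lower bounds when $Q=S$, $\lambda<1$ and $n\ge12$.
- Theorem 3.3 supplies extremal matrices, and Corollary 3.1 gives the exact range of $\rho(G_1)$ for $Q=S$, $\lambda<1$ and even $n\ge12$. For $\omega=1$ this range is $[\lambda^{n/2+1},\lambda]$.

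Several of the tools are classical. The auxiliary matrix in Lemma 3.2 comes from the usual proof of the Stein–Rosenberg theorem [8]. Estimating a Perron root by stochastic scaling and convexity is in the spirit of [9]. The potentials in Lemmas 3.4 and 3.5 play the role of relative values in Markov decision theory [10]. Their construction is the main new step.

## 2. Materials and Methods

Throughout, $A$ is as in (1), $0<\omega\le1$, $B=L+U=(b_{ij})$, and $Q=(q_{ij})$ satisfies $0\le Q\le B$. The matrix $S$ of [3] agrees with $B$ on the first column and the superdiagonal and is zero elsewhere. We have

$$(I+Q)A=I-C,\qquad C=B-Q+QB=\bar L+\Delta+\bar U\ge0,$$

where $\bar L$ and $\bar U$ are strictly lower and strictly upper triangular and $\Delta=\operatorname{diag}(\delta_i)$. Put $\bar D=I-\Delta$, $\delta_-=\min\delta_i$ and $\delta_+=\max\delta_i$. The two preconditioned iteration matrices are

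$$G_1=(I-\omega\bar L)^{-1}[(1-\omega)I+\omega(\bar U+\Delta)],$$

$$G_2=(\bar D-\omega\bar L)^{-1}[(1-\omega)\bar D+\omega\bar U].$$

**Every statement about $G_2$ assumes $\delta_+<1$.** For $Q=S$ this is the hypothesis $a_{1i}a_{i1}+a_{i,i+1}a_{i+1,i}<1$ of [3]. We shall see that it is automatic when $\lambda<1$.

For $t>1-\omega$ and real $m\ge1$, define

$$f(t)=\frac{t+\omega-1}{\omega t},\qquad \Phi_m(t)=t\,f(t)^m,\qquad \Phi_m(1-\omega)=0.$$

Each $\Phi_m$ is an increasing bijection of $[1-\omega,\infty)$ onto $[0,\infty)$, so a bound on $\Phi_m(\rho)$ is a bound on $\rho$. Note that $\Phi_1(t)=(t+\omega-1)/\omega$, and that $\Phi_m(t)=t$ when $\omega=1$. It is shown below that $\lambda>1-\omega$, so we may put

$$\sigma=\lambda f(\lambda)^2=\frac{(\lambda+\omega-1)^2}{\omega^2\lambda},\qquad \sigma_\pm=\frac{\sigma-\delta_\pm}{1-\delta_\pm}.$$

The number $\sigma-1$ has the sign of $\lambda-1$.

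## 3. Convergence Analysis

**Lemma 3.1** (Varga [8]). Let $M\ge0$ be a square matrix.

(i) $\rho(M)$ is an eigenvalue of $M$, is nondecreasing in the entries of $M$, and lies between the least and the greatest row sum.

(ii) If $M$ is irreducible, then $\rho(M)$ has a positive eigenvector, and it lies strictly between those two row sums unless they are equal.

**Lemma 3.2.** Let $X,Y\ge0$, with $X$ strictly lower triangular, and put

$$G=(I-\omega X)^{-1}[(1-\omega)I+\omega Y],\qquad W(t)=\frac{X+Y/t}{f(t)}.$$

Then $\rho(G)\ge1-\omega$, and for $t>1-\omega$ the numbers $\rho(G)-t$ and $\rho(W(t))-1$ have the same sign.

**Proof.** We have $G\ge(1-\omega)I$ and

$$G-tI=(t+\omega-1)(I-\omega X)^{-1}(W(t)-I).$$

Hence $t$ is an eigenvalue of $G$ exactly when $1$ is an eigenvalue of $W(t)$. The function $\rho(W(t))$ is continuous and nonincreasing, and it tends to $\rho(\omega X)=0$. It equals $1$ only at eigenvalues of $G$, hence at no more than one point.

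If $\rho(G)=1-\omega$, there is no such point, and $\rho(W(t))<1$ throughout. Otherwise $\rho(W(\rho(G)))\ge1$, so the point exists and is at least $\rho(G)$. Being an eigenvalue of $G$, it equals $\rho(G)$. ∎

Let $W_0,W_1,W_2$ be the matrices $W$ belonging to $G_{SOR},G_1,G_2$. The corresponding pairs $(X,Y)$ are $(L,U)$, $(\bar L,\bar U+\Delta)$ and $(\bar D^{-1}\bar L,\bar D^{-1}\bar U)$.

Call an arc $(i,j)$ *ascending* if $j>i$. The graph of $B$ has a cycle, which contains an ascending arc. Therefore $\rho(W_0(t))\to\infty$ as $t\downarrow1-\omega$, and $\lambda>1-\omega$. Choose $x>0$ with $W_0(\lambda)x=x$. Then

$$K_{ij}=W_0(\lambda)_{ij}\,x_j/x_i$$

defines an irreducible stochastic matrix with zero diagonal.

A *step* $e$ from $i$ to $j$ is one of the following, where $0/0$ is read as $0$:

- an arc $(i,j)$, with probability $\pi(e)=K_{ij}(1-q_{ij}/b_{ij})$;
- a path $(i,k,j)$, with probability $\pi(e)=K_{ik}(q_{ik}/b_{ik})K_{kj}$.

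The probabilities of the steps from $i$ sum to $1$. When $Q=S$, a first arc $(i,k)$ is followed by a second arc exactly when $k=i+1$ or $k=1$.

For a step from $i$ to $j$, let $N$ be its number of arcs and $V$ its number of ascending arcs. Put $d=1$ if $j\ge i$ and $d=0$ otherwise, and put $s=V-d$. Then $s\in\{0,1\}$.

A step with $j=i$ is a *loop*. It has $N=2$ and $V=1$, so the loops at $i$ have total probability

$$\ell_i=\delta_i/\sigma.$$

In particular, $\delta_+\le\sigma<1$ when $\lambda<1$. Below, $\sum_e$ runs over the steps from a fixed $i$, $\sum_e'$ omits the loops, and $j$ is the end of $e$.

Write $\alpha_t=-\log f(t)$, $\beta_t=-\log t$, $\alpha=\alpha_\lambda$, $\beta=\beta_\lambda$, and

$$y_t(e)=\alpha_t+d\beta_t-N\alpha-V\beta.$$

Since $C=(B-Q)+QB$, the number $W_1(t)_{ij}x_j/x_i$ is the sum of $\pi(e)\exp y_t(e)$ over the steps from $i$ to $j$. Given a real number $g$ and a real function $h$, apply the diagonal similarity with entries $x_i\exp(-gh(i))$. The $i$th row sums of $W_1(t)$ and $W_2(t)$ become, respectively,

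$$\sum_e\pi(e)\exp\{y_t(e)+g(h(i)-h(j))\}, \tag{2}$$

$$\frac1{1-\delta_i}{\sum_e}'\pi(e)\exp\{y_t(e)+g(h(i)-h(j))\}. \tag{3}$$

**Lemma 3.3.** Let $\lambda\ne1$ and $m\ge1$, and let $\tau\in\{\sigma,\sigma_+\}$ be positive. Define $\mu,\kappa,g$ by

$$\Phi_m(\mu)=\lambda\tau^m,\qquad \kappa=\log(\sigma/\tau),\qquad g=(\beta_\mu-\beta)/m.$$

Then $g$ has the sign of $1-\lambda$, and

$$y_\mu(e)=\kappa+g(md-1)+(2-N)\alpha+(1-s)\beta. \tag{4}$$

If $\lambda<1$, then also

$$g\le\frac{\beta(\kappa+\alpha+\beta)}{\beta+m\alpha},\qquad \frac\alpha\beta\ge\frac{1-\omega}{\omega}. \tag{5}$$

**Proof.** If $\lambda<1$, then $\tau\le\sigma<f(\lambda)$, so $\mu<\lambda$. If $\lambda>1$, these inequalities are reversed. This gives the sign of $g$. Taking logarithms in the definition of $\mu$ gives

$$\beta_\mu=\beta+mg,\qquad \alpha_\mu=\kappa+2\alpha+\beta-g, \tag{6}$$

and (4) follows by substitution.

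The quantity $\alpha_t=\log\omega-\log(1-(1-\omega)\exp\beta_t)$ is a convex function of $\beta_t$. It vanishes at $0$, where its slope is $(1-\omega)/\omega$. For $\lambda<1$ it follows that $\alpha/\beta\ge(1-\omega)/\omega$ and $\alpha_\mu\ge\alpha\beta_\mu/\beta$. Inserting (6) in the last inequality gives the bound on $g$. ∎

The next two lemmas use the pattern of $S$. In both, $p_i=K_{i,i+1}$ for $i<n$, and $p_n=0$.

**Lemma 3.4.** Let $Q=S$, $n\ge12$ and $m=n/2$. There is a function $h$ such that

$$\sum_e\pi(e)\,[s-md+h(j)]\le h(i),\qquad i=1,\dots,n. \tag{7}$$

**Proof.** We repeatedly use $ab\le(a+b)/2$ for $a,b\in[0,1]$.

*Construction.* Put

$$c_0=K_{12}(1-p_2),\qquad c_1=0,\qquad c_2=K_{12}p_2,\qquad c_j=K_{1j}\quad(j\ge3).$$

These numbers sum to $1$. For $2\le i\le n$, put

$$r_i=K_{i1},\qquad F_i=\sum_{2\le j<i}c_j,\qquad \theta_i=\min(1,2F_i),\qquad R_i=p_i+\theta_ir_i\in[0,1],$$

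and let $R_{n+1}=1$. Let $z_i=r_i$ if $F_i>1/2$, and $z_i=0$ otherwise. Define $\eta_1=\eta_2=0$ and

$$\eta_i=\tfrac12z_i\,[c_{i-1}+c_{i-2}(1-z_{i-1})],\qquad 3\le i\le n.$$

In $\sum\eta_i$, the coefficient of $c_j$ for $j\ge2$ is $\frac12[z_{j+1}+z_{j+2}(1-z_{j+1})]\le\frac12$, where $z_i=0$ for $i>n$. Hence $\sum\eta_i\le(1-c_0)/2$. Set

$$\varphi(i)=\frac{i-R_{i+1}+c_0}{2}+\sum_{k\le i}\eta_k,\qquad 1\le i\le n.$$

For $i\ge2$, the increment $\varepsilon_i=\varphi(i)-\varphi(i-1)$ equals $(1+R_i-R_{i+1})/2+\eta_i$. Therefore

$$\varepsilon_i\ge p_i(1-R_{i+1})+\tfrac12\theta_ir_i+\eta_i\ge\tfrac12z_i\ge0. \tag{8}$$

The definition also gives the following, whenever the arguments are in range:

$$\varphi(1)\ge c_0,\qquad \varphi(i)\le\tfrac{i+1}2,\qquad \varphi(n)\le m,\qquad \varphi(1)+\varepsilon_i\le2,$$

$$\varphi(i+2)-\varphi(i)\ge\tfrac12,\qquad \varphi(i+2)-\varphi(i-1)\le\tfrac52. \tag{9}$$

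Put $v=1-R_3$ and $u=v+r_3\max(c_0-c_2,0)$. Define

$$h(1)=c_0-c_2(m-1-\varphi(3))-\sum_{j\ge3}c_j(m-\varphi(j)),$$

$$h(2)=p_2u,\qquad h(i)=\varphi(i)\quad(i\ge3).$$

*Estimates for $h(1)$.* As $m\ge6$ and $\varphi(3)\le2$, we have $h(1)\le c_0-3c_2$. For $3\le i<n$,

$$\begin{aligned}\varphi(i-1)-h(1)&\ge\varphi(i-1)-\varphi(1)+3c_2+\sum_{3\le j\le i}c_j(m-\varphi(i))\\&\ge3c_2+\sum_{3\le j\le i}c_j(m-\varphi(1)-\varepsilon_i)\ge2F_{i+1}\ge\theta_{i+1}.\end{aligned} \tag{10}$$

*Estimates for $h(2)$.* We claim that

$$h(2)\le\varphi(2),\qquad c_0+c_2u\le\varphi(2),\qquad c_0+c_2u\le c_0\varphi(3)+c_2\varphi(2). \tag{11}$$

Here $\varphi(2)=(1+v+c_0)/2$. Since $c_0\le1-p_2$, the first inequality follows from

$$h(2)\le p_2v+c_0\le\frac{p_2+v}2+\frac{c_0+1-p_2}2=\varphi(2).$$

The third follows from $\varphi(3)\ge1+c_0/2$, $\varphi(2)\ge v$ and $c_2(c_0-c_2)\le c_0^2/4$.

For the second, it suffices to show that $c_2u\le(c_2+v)/2$, because $c_2\le1-c_0$. If $c_2\ge c_0$, then $u=v$ and this is clear. Otherwise $c_2<1/2$ and $\theta_3=2c_2$, so

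$$u-v\le r_3(1-2c_2)\le v.$$

For $c_2\le1/3$ this gives $c_2u\le2c_2v\le(c_2+v)/2$. For $1/3<c_2<1/2$ it gives $c_2u\le c_2v+c_2/3\le(c_2+v)/2$. Thus (11) holds.

We now verify (7). Call $s-md+h(j)$ the *value* of a step. Since $h\le m$, a step with $d=1$ has value at most $s$.

*Row 1.* The arc $(1,j)$, $j\ge3$, has probability $c_j$ and value $\varphi(j)-m$. The step $(1,2,3)$ has probability $c_2$ and value $1-m+\varphi(3)$. The remaining steps have total probability $c_0$ and values at most $1$. So the mean value is at most $h(1)$.

*Row 2.* Steps that do not begin with $(2,3)$ have $d=1$ and $s=0$, hence nonpositive value. The step $(2,3,4)$ has value $1-m+\varphi(4)\le0$, and $(2,3,1)$ has value $1+h(1)$. The other steps have values at most $1$. The mean is therefore at most

$$p_2[1-p_3+r_3h(1)]=p_2[v+r_3(\theta_3+h(1))]\le p_2u=h(2).$$

*Row $i\ge3$.* A step consisting of one arc does not end at $1$, so its value is at most $\varphi(i-1)$.

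Consider next a step $(i,i+1,j)$. Its value is at most $\varphi(i-1)$ if $j=i+2$, by (9). It is at most $\varphi(i-1)+1-\theta_{i+1}$ if $j=1$, by (10). In all other cases it is at most $\varphi(i-1)+1$. Given the first arc $(i,i+1)$, the mean value is thus at most $\varphi(i-1)+1-R_{i+1}$.

Given the first arc $(i,1)$, the mean value is at most

$$c_0+c_2+c_2u+\sum_{3\le j<i}c_j(1+\varphi(j))\le\varphi(i-1)+\Gamma_i,$$

where

$$\Gamma_i=\sum_{2\le j<i}c_j\,[1+\varphi(j)-\varphi(i-1)].$$

This uses the second inequality of (11) when $i=3$, and the third when $i\ge4$.

If $F_i\le1/2$, then $\Gamma_i\le F_i=\theta_i/2$. If $F_i>1/2$, then $\theta_i=1$ and $z_i=r_i$. By (8) and (9), the coefficient of $c_j$ in $\Gamma_i$ is $1$ for $j=i-1$, at most $1-z_{i-1}/2$ for $j=i-2$, and at most $1/2$ for $j\le i-3$. In both cases,

$$r_i\Gamma_i\le\tfrac12\theta_ir_i+\eta_i.$$

The mean value of all the steps from $i$ is consequently at most

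$$\varphi(i-1)+p_i(1-R_{i+1})+\tfrac12\theta_ir_i+\eta_i,$$

and by (8) this is at most $\varphi(i)=h(i)$. ∎

**Lemma 3.5.** Let $Q=S$, $n\ge12$ and $m=(n+7)/2$. There is a function $h$ such that

$${\sum_e}'\pi(e)\,[s+(1-s)\ell_i-md+h(j)-h(i)]\le0,\qquad i=1,\dots,n. \tag{12}$$

**Proof.** Put $p_{n+1}=1$ and $k_j=K_{1j}$, with $k_j=0$ for $j\le1$. Define $h(0)=0$ and $h(i)=h(i-1)+\varepsilon_i$, where now

$$\varepsilon_i=\tfrac12(1+p_i-p_{i+1})+\xi_i,\qquad \xi_i=k_i+k_{i-1}+k_{i-2}+\tfrac12k_{i-3}.$$

Then $h$ is nondecreasing, and $h(n)\le m$ because $\sum\xi_i\le7/2$. Two consecutive increments sum to at least $1/2$. Three consecutive increments sum to at least $1$ and at most $11/2\le m-1$.

For a step from $i$, let $T=md+h(i-1)-h(j)\ge0$. Give each loop the score $1$ and every other step the score $s-T$. No score exceeds $1$.

Single arcs and the step $(i,i+1,i+2)$ have nonpositive scores. The steps beginning with $(i,i+1)$ therefore contribute at most $p_i(1-p_{i+1})\le(1+p_i-p_{i+1})/2$ to the mean score. A step $(i,1,j)$ has nonpositive score if $j>i$ or $j\le i-4$, and score at most $1/2$ if $j=i-3$. So the steps beginning with $(i,1)$ contribute at most $\xi_i$. Hence

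$$\ell_i+{\sum_e}'\pi(e)(s-T)\le\varepsilon_i.$$

The left side of (12) equals

$$(1-\ell_i)\Big(\ell_i+{\sum_e}'\pi(e)s-\varepsilon_i\Big)-{\sum_e}'\pi(e)T,$$

which is at most $-\ell_i\sum_e'\pi(e)T\le0$. ∎

**Theorem 3.1.** Let $A=I-L-U$ be an irreducible $L$-matrix of order $n\ge2$. Let $0<\omega\le1$, $0\le Q\le L+U$ and $\lambda=\rho(G_{SOR})$. For the statements on $G_2$, assume $\delta_+<1$.

(i) If $\lambda<1$, then

$$\Phi_n(\rho(G_1))\ge\lambda\sigma^n,\qquad \Phi_n(\rho(G_2))\ge\lambda\sigma_+^n, \tag{13}$$

$$\Phi_1(\rho(G_1))\le\Phi_1(\lambda)-\delta_-\Big(\frac1{f(\lambda)}-1\Big),\qquad \Phi_1(\rho(G_2))\le\frac{\sigma_-}{\sigma}\,\Phi_1(\lambda). \tag{14}$$

In particular, both spectral radii are at most $\lambda$.

(ii) If $\lambda=1$, then $\rho(G_1)=\rho(G_2)=1$.

(iii) If $\lambda>1$, all four inequalities in (13) and (14) are reversed. In particular, both spectral radii are at least $\lambda$.

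Moreover, if $\omega<1$, $Q\ne0$ and $\lambda\ne1$, then neither spectral radius equals $\lambda$.

**Proof.** By Lemmas 3.1 and 3.2, it suffices to compare the row sums (2) and (3) with $1$.

(i) Here $\alpha\ge0$ and $\beta>0$. Apply Lemma 3.3 with $m=n$, taking $\tau=\sigma$ for $G_1$ and $\tau=\sigma_+$ for $G_2$. The case $\sigma_+=0$ of (13) is trivial. Let $h(i)=i$. Every step satisfies $nd-1+i-j\ge0$, so (4) gives

$$y_\mu(e)+g(h(i)-h(j))\ge\kappa.$$

For $G_1$ we have $\kappa=0$, so (2) is at least $1$ at $t=\mu$. For $G_2$, put

$$\kappa_i=\log\frac{1-\delta_i}{1-\ell_i}.$$

The function $(1-\delta)/(1-\delta/\sigma)$ increases with $\delta$, so $0\le\kappa_i\le\kappa$. Hence (3) is at least $\exp(\kappa-\kappa_i)\ge1$. This proves (13).

For (14), take $h=0$. If $1-\omega<t\le\lambda$, every step satisfies

$$y_t(e)\le\alpha_t+\beta_t-\alpha-\beta=\log\frac{\Phi_1(\lambda)}{\Phi_1(t)}.$$

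For $d=1$ this follows from $N,V\ge1$, and for $d=0$ from $N\ge1$ and $\beta_t\ge\beta$. The loops contribute exactly $\delta_i/\Phi_1(t)$ to (2). Thus (2) and (3) are at most

$$\frac{\delta_i+(1-\ell_i)\Phi_1(\lambda)}{\Phi_1(t)}\qquad\text{and}\qquad\frac{1-\ell_i}{1-\delta_i}\cdot\frac{\Phi_1(\lambda)}{\Phi_1(t)},$$

respectively. The first numerator equals $\Phi_1(\lambda)-\delta_i(1/f(\lambda)-1)$. Both expressions are greatest when $\delta_i=\delta_-$. Each is therefore at most $1$ when $\Phi_1(t)$ is the corresponding right side of (14), and this $t$ satisfies $t\le\lambda$. The only degenerate case is $\sigma_-=0$. Then every step of positive probability is a loop, so $G_2=(1-\omega)I$ and the bound holds.

(ii) At $t=1$ and $h=0$, all the sums (2) and (3) equal $1$.

(iii) Now $\alpha\le0$, $\beta<0$, $g<0$ and $\kappa\le\kappa_i\le0$. The values of $t$ defined by the right sides of (14) satisfy $t\ge\lambda$. Each estimate of $y_t$ and of the row sums in (i) is therefore reversed.

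For the last assertion, take $t=\lambda$ and $h=0$. Then $y_\lambda(e)=-(N-1)\alpha-s\beta$, with $\alpha\ne0$. The sums (2) and (3) are at most $1$ if $\lambda<1$, and at least $1$ if $\lambda>1$. They equal $1$ only if row $i$ of $Q$ vanishes, and then the scaled row is row $i$ of $K$.

Suppose that the scaled matrix has spectral radius $1$. If $\lambda<1$, choose an irreducible diagonal block of spectral radius $1$ in its Frobenius normal form. If $\lambda>1$, choose one whose rows vanish outside the block. By Lemma 3.1, in either case these rows have sum $1$ and vanish outside the block. They are thus rows of $K$. As $K$ is irreducible, the block is the whole matrix, and $Q=0$. ∎

Irreducibility gives $S\ne0$, so Theorem 3.1 contains the two comparison theorems of [3]. Its new content is (13), (14) and their reversals.

**Theorem 3.2.** Let $A=I-L-U$ be an irreducible $L$-matrix of order $n\ge12$. Let $0<\omega\le1$, $Q=S$ and $\lambda=\rho(G_{SOR})<1$. Then

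$$\Phi_{n/2}(\rho(G_1))\ge\lambda\sigma^{n/2},\qquad \Phi_{(n+7)/2}(\rho(G_2))\ge\lambda\sigma_+^{(n+7)/2}. \tag{15}$$

**Proof.** For $G_1$, use Lemma 3.3 with $m=n/2$ and $\tau=\sigma$. Then $\kappa=0$, and (5) gives $g\le\beta$. By (4),

$$y_\mu(e)\ge g(md-s).$$

Take $h$ from Lemma 3.4. By Jensen's inequality, the row sum (2) at $t=\mu$ is at least

$$\exp\Big\{g\sum_e\pi(e)[md-s+h(i)-h(j)]\Big\}\ge1.$$

Hence $\rho(G_1)\ge\mu$.

For $G_2$, we may assume $\sigma_+>0$, so that every $\ell_i<1$. Use Lemma 3.3 with $m=(n+7)/2$ and $\tau=\sigma_+$. With $\kappa_i$ as above,

$$\kappa_i=\log\Big(1+\frac{\ell_i(1-\sigma)}{1-\ell_i}\Big)\le\frac{\ell_i(2\alpha+\beta)}{1-\ell_i},$$

because $1-\sigma\le-\log\sigma=2\alpha+\beta$. Thus $(1-\ell_i)(\kappa_i+\alpha+\beta)\le2\alpha+\beta$. Writing $\kappa=(\kappa-\kappa_i)+\kappa_i$ in (5), we obtain

$$(1-\ell_i)g\le\kappa-\kappa_i+\frac{\beta(2\alpha+\beta)}{\beta+m\alpha}\le\kappa-\kappa_i+\beta.$$

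Considering $s=0$ and $s=1$ separately in (4) now gives

$$y_\mu(e)-\kappa_i\ge g\,[md-s-(1-s)\ell_i].$$

At $t=\mu$, the sum (3) is the mean of $\exp\{y_\mu(e)-\kappa_i+g(h(i)-h(j))\}$ under the probabilities $\pi(e)/(1-\ell_i)$ on the steps that are not loops. Take $h$ from Lemma 3.5. Jensen's inequality and (12) show that this mean is at least $1$. Hence $\rho(G_2)\ge\mu$. ∎

**Theorem 3.3.** Let $0<\omega\le1$ and $1-\omega<\lambda<1$. Each of the following is realized by irreducible $L$-matrices with unit diagonal and $\rho(G_{SOR})=\lambda$.

(i) For even $n\ge6$ and $0\le\delta<\sigma$, there is a matrix of order $n$ for which $Q=S$ gives $\delta_+=\delta$ and

$$\Phi_{n/2}(\rho(G_2))=\lambda\sigma_+^{n/2}.$$

If $\delta=0$, then $G_1=G_2$ and the first inequality of (15) is an equality.

(ii) For odd $n\ge3$, there is a matrix of order $n$ for which $Q=B$ gives $\delta_+=0$ and equality in (13).

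(iii) For $0<\delta<\sigma$, there is a sequence of pairs $(A,Q)$ of growing order, with $0\le Q\le B$ and all $\delta_i=\delta$, along which both inequalities of (14) tend to equalities.

**Proof.** In each construction, the entries of $B$ that are not listed are zero. Spectral radii are identified by Lemma 3.2.

(i) Let $n=2m$ and $w=\lambda^{1/m}(\sigma-\delta)$. Put

$$b_{2k-1,2k}=1,\quad b_{2k,2k-1}=\delta\quad(1\le k\le m),$$

$$b_{2k,2k-3}=w\quad(2\le k\le m),\qquad b_{2,n-1}=w.$$

The cycle $1,2,n-1,n,n-3,n-2,\dots,3,4,1$ shows that $B$ is irreducible. Every arc joins an odd and an even index. On the odd indices, $W_0(\lambda)^2$ is $(\delta/\sigma)I$ plus a weighted $m$-cycle whose weights have product

$$\frac{w^m}{\lambda\sigma^m}=(1-\delta/\sigma)^m.$$

Hence $\rho(W_0(\lambda))=1$.

For $Q=S$, we have $\delta_i=\delta$ for odd $i$ and for $i=2$, and $\delta_i=0$ otherwise. In the odd rows of $C$, the only nonzero off-diagonal entries are at $(2k-1,2k-3)$ and $(1,n-1)$, and they equal $w$. The only nonzero off-diagonal entry with two even indices is at $(4,2)$. So the graph of $W_2(t)$ has exactly one cycle, which has length $m$ and one ascending arc. Therefore

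$$\rho(W_2(t))^m=\frac{w^m}{(1-\delta)^m\,\Phi_m(t)}=\frac{\lambda\sigma_+^m}{\Phi_m(t)}.$$

(ii) Let $n=2k+1$. Put $b_{ij}=w$ for $j\equiv i+k\pmod n$, where $w^n=f(\lambda)^n\lambda^{k+1}$. This is an $n$-cycle with $k+1$ ascending arcs, so $\rho(W_0(\lambda))=1$. For $Q=B$, the matrix $C=B^2$ is the cycle $i\mapsto i-1\pmod n$, which has one ascending arc. Thus $G_1=G_2$ and $\Phi_n(\rho(G_1))=w^{2n}=\lambda\sigma^n$.

(iii) Let $n=2k$ with $k\ge3$. Give each arc of the cycle $1,2,\dots,k,1$ the weight

$$w=(1-\delta/\sigma)f(\lambda)\lambda^{1-1/k}.$$

Add the entries $b_{i,k+i}=1$ and $b_{k+i,i}=\delta$ for $i\le k$, and let $Q$ consist of these added entries. The leading $k\times k$ block of $W_0(\lambda)$ has spectral radius $1-\delta/\sigma$. Extending its positive eigenvector by $x_{k+i}=\delta x_i/f(\lambda)$ gives $W_0(\lambda)x=x$.

The matrix $C$ is block triangular. Its diagonal blocks are $\delta I$ plus the cycle, and $\delta I$. Hence

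$$\rho(W_1(t))=\frac{\delta+wt^{1/k}}{\Phi_1(t)},\qquad \rho(W_2(t))=\frac{wt^{1/k}}{(1-\delta)\Phi_1(t)}.$$

For each fixed $t$, we have $wt^{1/k}\to(1-\delta/\sigma)\Phi_1(\lambda)$ as $k\to\infty$. By Lemma 3.2, the spectral radii tend to the bounds in (14). ∎

For $n=3$, the matrix in (ii) has $B=S$ and violates the first inequality of (15). Some lower bound on $n$ is therefore needed in Theorem 3.2.

**Corollary 3.1.** Let $n\ge12$ be even, $Q=S$, $0<\omega\le1$ and $1-\omega<\lambda<1$. As $A$ ranges over the irreducible $L$-matrices of order $n$ with unit diagonal and $\rho(G_{SOR})=\lambda$, the set of values of $\rho(G_1)$ is exactly

$$\big[\Phi_{n/2}^{-1}(\lambda\sigma^{n/2}),\ \lambda\big)\quad\text{if }\omega<1,\qquad\qquad\big[\lambda^{n/2+1},\ \lambda\big]\quad\text{if }\omega=1.$$

**Proof.** Theorems 3.1 and 3.2 exclude all other values. Let $B_0$ be the matrix of Theorem 3.3(i) with $\delta=0$. Let $B_1$ have only the entries $b_{24}=b_{42}=1$. For $0\le a\le1$, scale $(1-a)B_0+aB_1$ so that $\rho(W_0(\lambda))=1$.

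This family is continuous, and it is irreducible for $a<1$. At $a=0$, $\rho(G_1)$ is the left endpoint. At $a=1$, we have $S=0$ and $\rho(G_1)=\lambda$. So every intermediate value occurs for some $a<1$.

If $\omega=1$, the value $\lambda$ is attained by the cycle $b_{i+1,i}=1$, $b_{1n}=\lambda$. Indeed, $B$ and $C$ then each have a single cycle, of weight $\lambda$ and with one ascending arc. ∎

**Corollary 3.2.** Under the hypotheses of Theorem 3.1, let $\lambda<1$. Then

$$\frac{\log\rho(G_1)}{\log\lambda}\le1+\frac{m}{\omega+m(1-\omega)} \tag{16}$$

holds with $m=n$, and with $m=n/2$ if $Q=S$ and $n\ge12$. The constant is best possible for odd $n$ in the first case and for even $n$ in the second. Independently of $n$,

$$\rho(G_1)\ge\frac{1-\omega}{1-\omega\sigma},\qquad \rho(G_2)\ge\frac{1-\omega}{1-\omega\sigma_+}. \tag{17}$$

**Proof.** Use Lemma 3.3 with $\tau=\sigma$. The left side of (16) is at most $\beta_\mu/\beta=1+mg/\beta$. By (5),

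$$\frac g\beta\le\frac{\alpha+\beta}{\beta+m\alpha}\le\frac1{\omega+m(1-\omega)}.$$

The matrices of Theorem 3.3(ii), and of Theorem 3.3(i) with $\delta=0$, have $\rho(G_1)=\mu$. As $\lambda\to1$, both $\alpha/\beta$ and $\alpha_\mu/\beta_\mu$ tend to $(1-\omega)/\omega$. By (6), the bound (16) is then approached.

For (17), combine (13) with $\rho(G_1),\rho(G_2)\le\lambda$. This gives $f(\rho(G_1))\ge\sigma$ and, if $\sigma_+>0$, $f(\rho(G_2))\ge\sigma_+$. These rearrange to (17). If $\sigma_+=0$, the second bound is $\rho(G_2)\ge1-\omega$. ∎

Setting $\omega=1$ in (14) and (15) gives the Gauss–Seidel case.

**Corollary 3.3.** Let $A=I-L-U$ be an irreducible $L$-matrix of order $n\ge12$ with $\lambda=\rho((I-L)^{-1}U)<1$. For $Q=S$ and $\omega=1$,

$$\lambda^{n/2+1}\le\rho(G_1)\le\lambda,\qquad \lambda\Big(\frac{\lambda-\delta_+}{1-\delta_+}\Big)^{(n+7)/2}\le\rho(G_2)\le\frac{\lambda-\delta_-}{1-\delta_-}.$$

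## 4. Numerical Experiments

The figures below are evaluations of the formulas above or are quoted from [3].

**Example 4.1.** The $4\times4$ matrix in Example 4.1 of [3] has $\delta_+=0.12863$, and $\sigma\approx0.26047$ for each listed $\omega$. Table 1 compares the spectral radii reported there with the lower bounds (17).

**Table 1.** Reported spectral radii and lower bounds

| $\omega$ | $\rho(G_{SOR})$ | $\rho(G_1)$ | Bound for $G_1$ | $\rho(G_2)$ | Bound for $G_2$ |
|---|---|---|---|---|---|
| 0.1 | 0.9497 | 0.9344 | 0.9241 | 0.9295 | 0.9138 |
| 0.5 | 0.7159 | 0.6464 | 0.5749 | 0.6170 | 0.5409 |
| 0.9 | 0.3850 | 0.2946 | 0.1306 | 0.2190 | 0.1158 |

The bound for $G_1$ applies to every $0\le Q\le L+U$. At $\omega=0.1$, for instance, no such preconditioner can bring $\rho(G_1)$ below $0.924$.

**Example 4.2.** Take the matrix of Theorem 3.3(i) with $\omega=1$, $\delta=0$ and $\lambda=0.9$. By Corollary 3.1, each value in Table 2 is the least possible $\rho(G_1)$ for $Q=S$ at that order.

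**Table 2.** Extremal matrices for the Gauss–Seidel method

| $n$ | $\rho(G_{SOR})$ | $\rho(G_1)=0.9^{\,n/2+1}$ | Ratio of rates |
|---|---|---|---|
| 12 | 0.9 | 0.4783 | 7 |
| 20 | 0.9 | 0.3138 | 11 |
| 100 | 0.9 | 0.0046 | 51 |

## 5. Conclusions

For irreducible $L$-matrices, $0<\omega\le1$ and $0\le Q\le L+U$, the qualitative comparison of SOR with its two preconditioned forms has been strengthened to explicit two-sided bounds. For the preconditioner of [3], convergent SOR and even $n\ge12$, the possible values of $\rho(G_1)$ are completely determined. In that setting the rate of convergence can be multiplied by as much as $n/2+1$ when $\omega=1$. For fixed $\omega<1$ the factor stays below $(2-\omega)/(1-\omega)$ at every order.

Some questions remain open. For $G_2$ with $Q=S$ and even $n\ge12$, the best exponent in (15) is shown only to lie between $n/2$ and $(n+7)/2$. The exact range of $\rho(G_1)$ for $Q=S$ is not determined here for odd $n$ or for $n<12$. The case $\omega>1$ is not treated.

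## REFERENCES

[1] J. P. Milaszewicz, "Improving Jacobi and Gauss–Seidel iterations", Linear Algebra and its Applications, vol. 93, pp. 161–170, 1987.

[2] A. D. Gunawardena, S. K. Jain, L. Snyder, "Modified iterative methods for consistent linear systems", Linear Algebra and its Applications, vol. 154–156, pp. 123–143, 1991.

[3] A. Ndanusa, K. R. Adeboye, "Preconditioned SOR iterative methods for $L$-matrices", American Journal of Computational and Applied Mathematics, 2012.

[4] L. Wang, Y. Song, "Preconditioned AOR iterative methods for $M$-matrices", Journal of Computational and Applied Mathematics, vol. 226, pp. 114–124, 2009.

[5] D. K. Salkuyeh, M. Hasani, F. P. A. Beik, "On the preconditioned AOR iterative method for $Z$-matrices", arXiv:1106.5087.

[6] Y. Song, "On preconditioned AOR method for solving linear systems", arXiv:2002.00690, 2020.

[7] W. Li, L. Elsner, L. Lu, "Comparisons of spectral radii and the theorem of Stein–Rosenberg", Linear Algebra and its Applications, vol. 348, pp. 283–287, 2002.

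[8] R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, Berlin, 2000.

[9] S. Friedland, S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications", Duke Mathematical Journal, vol. 42, pp. 459–490, 1975.

[10] M. L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, Wiley, New York, 1994.
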